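\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PoA}{\textup{PoA}}
\newcommand{\ip}[2]{\langle #1,\,f(#2)\rangle}

\title{Tight Price of Anarchy for Weighted Congestion Games\\ Played in Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines, for any number of players, how the worst subgame-perfect equilibria of weighted congestion games depend on the players' weights and on the timing of their moves.
We consider general, not necessarily symmetric games with proportional costs, where resource costs are polynomials of degree at most $d$ with non-negative coefficients.
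Let $h$ be the largest integer such that some $h$ players have weights within a factor $h$ of each other.
If the players are divided in the worst way into $k$ rounds of simultaneous moves, then for every weight vector and every $k$ the price of anarchy is $\Theta(h^{e_k})$, where $e_k=d-1/((1+1/d)^k-1)$ and the hidden constants depend only on $d$.
For affine costs, the order is $h^{2/3}$ for two rounds, $h^{6/7}$ for three, and $h$ from about $\log_2\log_2 h$ rounds on.
If the players move one at a time, then up to constant factors it is worst to let the lightest move first, which gives $\Theta(h^d)$.
It is best to let the heaviest move first, which gives $\Theta(m^d)$, where $m$ is the largest number of players with weights within a factor $2$.
For a fixed number of rounds and worst-case weights, we also find the exact leading constant as the number of players grows.
\end{abstract}

\section{Introduction}

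This paper studies the inefficiency of selfish behaviour in weighted congestion games~\cite{Rosenthal73} when some players can observe others before they act.
For two players and affine costs, van den Bosse, Uetz and Walter~\cite{BUW22} computed the price of anarchy as a function of the weights, both for simultaneous and for sequential play.
They judged a similar analysis to be out of reach already for three players.
We show that, up to constant factors, their question has a simple answer for any number of players, and also for any number of rounds between the two extremes.
We begin with the model.

\paragraph{Problem definition.}
There is a set $N$ of $n$ players with weights $w_i>0$, and a finite set $R$ of resources.
Player $i$ chooses an \emph{action} $A_i$ from a family $\mathcal{A}_i\subseteq 2^R$.
In a \emph{network routing game}, $R$ is the arc set of a directed graph and $\mathcal{A}_i$ consists of all paths from a source $s_i$ to a sink $s_i'$.
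An action profile $A$ puts the load $x_r=\sum_{i:\,r\in A_i}w_i$ on resource $r$.
The cost function $f_r$ of $r$ is a polynomial of degree at most $d\ge1$ with non-negative coefficients, so $d=1$ is the affine case.
We use \emph{proportional costs}, that is, the cost of player $i$ and the social cost are
\[
  C_i(A)=w_i\sum_{r\in A_i}f_r(x_r)\qquad\text{and}\qquad C(A)=\sum_{i\in N}C_i(A).
\]
Throughout, we write $p=d+1$ and $\theta=d/p$.
Unless stated otherwise, the constants in $O$, $\Omega$ and $\Theta$ depend only on $d$.

\paragraph{Equilibria.}
A \emph{schedule} is an ordered partition $(N_1,\dots,N_k)$ of the players into \emph{rounds}, some of which may be empty.
The players of $N_t$ see all actions chosen in $N_{<t}=N_1\cup\dots\cup N_{t-1}$ and then choose simultaneously.
One round gives the simultaneous game.
One player per round gives the \emph{sequential} game, and we then call the schedule an \emph{order}.

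A strategy assigns a possibly random action to every history of the earlier rounds.
A strategy profile is a \emph{subgame-perfect equilibrium} if, after every history, no player of the current round can lower her expected cost by changing her action.
Such equilibria exist by backward induction and Nash's theorem.
Our upper bounds hold for all of them, while our lower bounds use only pure ones.

\paragraph{Price of anarchy.}
The price of anarchy~\cite{KP09} of a weight vector $w$ and a schedule is the supremum of $\E\,C(A)/\min_{A'}C(A')$.
It is taken over all games with these weights and a positive optimum, and over the outcomes $A$ of all their subgame-perfect equilibria.
For an order, this is the sequential price of anarchy~\cite{PST12}.
We write $\PoA_k(w)$ for the maximum over all schedules with $k$ rounds.
Our results are stated in terms of two parameters of the weights,
\begin{align*}
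  h=h(w)&=\max\{|S| : \emptyset\ne S\subseteq N,\ \textstyle\max_{i\in S}w_i\le |S|\cdot\min_{i\in S}w_i\},\\
  m=m(w)&=\max\{|S| : \emptyset\ne S\subseteq N,\ \textstyle\max_{i\in S}w_i\le 2\cdot\min_{i\in S}w_i\}.
\end{align*}
Note that $m\le h\le n$, with equality throughout in unweighted games.

\begin{table}[ht]
  \caption{Known and new bounds for affine costs, with many players. The number $k$ is arbitrary in the fourth row. The bound $\Omega(\sqrt n)$ holds even for symmetric games, whereas our lower bounds use asymmetric ones.}
  \label{tab}
  \centering
  \renewcommand{\arraystretch}{1.2}
  \begin{tabular}{l|l|l|l|l}
    \textbf{Schedule} & \textbf{Weights} & \textbf{Known} & \textbf{New} & \textbf{Result}\\ \hline
    one round & worst & $\approx2.618$~\cite{AAE05} & & \\ \hline
    worst with $2$ rounds & equal & $\le n$ & $\Theta(n^{2/3})$ & Cor.~\ref{cor_rounds}\\ \hline
    worst with $2$ rounds & worst & & $(1+o(1))\,(2n)^{2/3}/3$ & Cor.~\ref{cor_sharp}\\ \hline
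    worst with $k$ rounds & given & & $\Theta(h^{1-1/(2^k-1)})$ & Thm.~\ref{thm_rounds}\\ \hline
    any order & equal & $\Omega(\sqrt n)$~\cite{CJKU19}, $\le n$ & $\Theta(n)$ & Thm.~\ref{thm_seq}\\ \hline
    worst order & given & $n=2$~\cite{BUW22} & $\Theta(h)$ & Thm.~\ref{thm_seq}\\ \hline
    best order & given & $n=2$~\cite{BUW22} & $\Theta(m)$ & Thm.~\ref{thm_seq}
  \end{tabular}
\end{table}

\paragraph{Contribution and known results.}
Our main result is that for all weight vectors $w$ and all $k\ge1$,
\[
  \PoA_k(w)=\Theta\big(h(w)^{e_k}\big),\qquad\text{where}\qquad e_k=d-\frac{\theta^k}{1-\theta^k}.
\]
Thus $h(w)$ is the effective number of players, however large $n$ is.
We also identify a worst and a best order for every weight vector, up to constant factors.
For fixed $k$ and worst-case weights, we determine the price of anarchy up to a factor $1+o(1)$.
Table~\ref{tab} lists the affine case.
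We now compare these results with earlier work.

For simultaneous affine games, the price of anarchy is $5/2$ without weights and about $2.618$ with weights~\cite{AAE05,CK05}.
It remains a constant for every fixed degree~\cite{ADGMS11}, which corresponds to $e_1=0$.

For sequential unweighted affine games, the price of anarchy is $1.5$ for two players and $1039/488$ for three~\cite{JU19}.
It is about $2.65$ for four, as reported in~\cite{BUW22}.
Correa, de Jong, de Keijzer and Uetz~\cite{CJKU19} showed that it is unbounded, with a lower bound of $\Omega(\sqrt n)$ for symmetric network routing games.
An upper bound of $n$ is elementary, since a player who uses her socially optimal action pays at most $n$ times her cost in the optimum.
This argument fails with weights, because a light player may be joined by arbitrarily heavy ones.
The closest work on weighted games is~\cite{BUW22}, which gives the value $1+w_1w_2/(w_1^2+w_2^2)$ for two sequential players with proportional costs.
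We are not aware of weight-dependent bounds for more players, nor of tight bounds for a given number $1<k<n$ of rounds.

Two related questions have been studied in other models.
Groenland and Sch\"afer~\cite{GS18} interpolate between greedy and subgame-perfect play by limiting the players' lookahead.
Chen et al.~\cite{CGMMP16} study the choice of a good order for scheduling games on unrelated machines.

Our lower bounds are based on threats.
A player accepts a wasteful action because later players would otherwise crowd her resources.
Such threats also underlie the construction in~\cite{CJKU19}, and punishing the most recent deviator is standard in repeated games~\cite{Abreu88}.
Two further effects determine $h$ and $e_k$.
First, a threat is effective across weight ratios that are polynomial in the number of players who carry it out.
Second, the waste of the first round can block the cheap actions of the last round, which closes the chain of threats into a cycle.
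For the upper bounds, we combine the familiar use of H\"older's inequality~\cite{AAE05} with a recursion over off-equilibrium histories, carried out separately for each scale of weights.

\paragraph{Outline.}
Sections~\ref{sec_seq} and~\ref{sec_rounds} state the results for sequential games and for games with $k$ rounds, and prove the lower bounds.
The upper bounds are proved in Section~\ref{sec_upper}, and Section~\ref{sec_conclusion} contains concluding remarks.

\section{Results for sequential games}
\label{sec_seq}

\begin{theorem}
  \label{thm_seq}
  Let $w$ be any weight vector.
  For every order, the price of anarchy is $\Omega(m^d)$ and $O(h^d)$.
  It is
  \begin{enumerate}[label=(\alph*)]
    \item $\Theta(h^d)$ if the players move in order of non-decreasing weight, and
    \item $\Theta(m^d)$ if the players move in order of non-increasing weight.
  \end{enumerate}
  The lower bounds hold for pure equilibria of acyclic network routing games.
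\end{theorem}

For two players and affine costs, the formula from~\cite{BUW22} does not depend on the order.
For many players the order does matter, but only mildly.

\begin{corollary}
  \label{cor_seq}
  For every weight vector, the prices of anarchy of any two orders differ by a factor $O((\log 2m)^d)$.
  This is tight for the weights $w_i=2^{i/\mu}$, where $\mu\ge2$ is an integer and $n\ge\mu^2$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor_seq}]
  For $h\ge2$, an interval of ratio $h$ is covered by $\lceil\log_2h\rceil$ intervals of ratio $2$.
  Hence $h\le m\lceil\log_2h\rceil$, and so $h=O(m\log 2m)$.
  For the stated weights we have $m=\mu+1$ and $h\ge\lfloor\mu\log_2\mu\rfloor$.
\end{proof}

We use the following conventions in all lower bounds.
Since the price of anarchy is at least $1$, we may assume that the relevant parameter, $h$ or $m$, exceeds a constant depending on $d$.
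Players that a construction does not need receive a single private resource of cost zero, and are ignored.
All cost functions are multiples of $x^d$.
Once strategies are prescribed, we say that a player \emph{deviates} if her action differs from the one prescribed for the actual history.

The basic gadget allows a set of players to punish another player at a small cost to each of them.
Let $\Gamma=6\cdot4^d$.

\begin{lemma}
  \label{lem_gadget}
  Let $i$ be a player, $B$ a non-empty set of other players, $c>0$ and $K\ge1$.
  Suppose that $6Kw_i/|B|\le w_j\le Kw_i$ for all $j\in B$.
  Then one can construct a set $R_i$ of resources, and assign to each $j\in B$ at most one resource $r(i,j)\in R_i$, so that the following holds whenever $R_i$ is used only by $i$ and by players of $B$ on their assigned resources.
  \begin{enumerate}[label=(\alph*)]
    \item If $i$ is alone on $R_i$, she pays $c/K^d$ for it.
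    \item If at most one player of $B$ omits her assigned resource, $i$ pays at least $c/K^d+c$ for $R_i$.
    \item Each player of $B$ pays at most $\Gamma cK/|B|$ for her assigned resource.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $\lambda=Kw_i$, and sort $B$ by non-decreasing weight.
  Starting at the light end, cut $B$ into consecutive groups $T_1,\dots,T_q$ of total weight in $[2\lambda,3\lambda)$ and a remainder $T_{q+1}$ of total weight less than $2\lambda$.
  The assumptions give $q\ge1$ and $|T_1|\le|B|/2$.
  Let $u_a$ be the largest weight in $T_a$.
  Since $|T_{a+1}|\,u_a\le3\lambda$ for $a\le q$, we get
  \[
    U:=\sum_{a=1}^q\frac1{u_a}\ \ge\ \frac{|B|-|T_1|}{3\lambda}\ \ge\ \frac{|B|}{6\lambda}.
  \]
  For each $a\le q$, create a resource with cost function $c\,x^d/(Uu_aw_i\lambda^d)$ and assign it to the players of $T_a$.
  Then~(a) is immediate.
  In the situation of~(b), every load is at least $w_i+\lambda$, and $(w_i+\lambda)^d\ge w_i^d+\lambda^d$.
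  Finally, every load is at most $4\lambda$, so a player of $T_a$ pays at most $4^dc/(Uw_i)\le\Gamma cK/|B|$.
\end{proof}

If no resource $r(i,j)$ is assigned, we simply omit it from the actions described below.

\begin{lemma}
  \label{lem_chain}
  Let $\varepsilon=1/(3\cdot2^d\,\Gamma)$.
  Suppose that some $L+1\ge2$ players, labelled $L,L-1,\dots,0$, move in this order, and that $w_i/2\le w_j\le\max(2,\varepsilon i)\,w_i$ for all $j<i$.
  Then there is an acyclic network routing game with a pure subgame-perfect equilibrium that costs $\Omega(L^d)$ times the optimum.
\end{lemma}

\begin{proof}
  We first give every player $i\ge1$ a set $R_i$ for which she pays $b_i=O(1)$ when alone, and at least $b_i+i^d$ when the resources $r(i,j)$ are also used by their players $j$.

  For $i\ge2/\varepsilon$, apply Lemma~\ref{lem_gadget} with $B=\{j:i/2\le j<i\}$, $K=\varepsilon i$ and $c=i^d$.
  Its assumptions hold because $|B|\ge i/3$ and $18\varepsilon\le1/2$.
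  We get $b_i=\varepsilon^{-d}$, and each $j\in B$ pays at most $3\Gamma\varepsilon i^d=(i/2)^d\le j^d$ for $r(i,j)$.

  For $1\le i<2/\varepsilon$, let $R_i$ consist of one resource $r(i,0)$ with cost function $2i^dx^d/w_i^p$, so that $b_i=2i^d$.
  Here $w_0/w_i\in[1/2,2]$.
  If player $0$ joins, then $i$ pays at least $3i^d$, and player $0$ pays at most $c_0:=4\,(6/\varepsilon)^d$.

  The network is as follows.
  For $i\ge1$, the resources of $R_i$ form a path from the source $s_i$ to a vertex $v_i$.
  Two parallel arcs lead from $v_i$ to the sink $s_i'$, a free one and a \emph{detour} for which $i$ pays $i^d$.
  For each resource $r(i,j)$ with $j\ge1$, there are free arcs from $v_j$ to its tail and from its head to $s_j'$.
  Player $0$ has a direct arc $(s_0,s_0')$ for which she pays $c_0$.
  For each $1\le i<2/\varepsilon$, she also has a free arc $(v_i,s_0')$ and an arc $(s_0,s_i)$.
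  The latter is priced so that she pays exactly $c_0$ for it together with $r(i,0)$, when $r(i,0)$ is shared with $i$.
  This network is acyclic, and sinks have no outgoing arcs.
  Hence every path of a player $i\ge1$ contains $R_i$, and only players $j\le i$ can use $R_i$.

  We prescribe the following strategies.
  If $i$ is the most recent deviator and $r(i,j)$ is defined, then player $j$ takes the path that uses $r(i,j)$ and no other resource outside her own.
  In all other cases, player $0$ takes her direct arc.
  A player $j\ge1$ then takes $R_j$, followed by her detour if nobody has deviated so far, and by her free arc otherwise.

  After any history, player $0$ pays $c_0$ on her prescribed path and at least $c_0$ on every other path.
  Now consider a player $j\ge1$.
  If she complies, she is alone on $R_j$.
  Moreover, if $i$ is the most recent deviator, then all players after $i$ comply, so $R_i$ is used only as in Lemma~\ref{lem_gadget}.
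  Thus she pays at most $b_j+j^d$.
  If she deviates, she becomes the most recent deviator and pays at least $b_j+j^d$.
  So the strategies are subgame perfect.

  In the outcome, all players $j\ge1$ take their detours, which costs $\Omega(L^{d+1})$.
  If they take their free arcs instead, the social cost is $O(L)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm_seq}]
  In any order, $m$ players with weights within a factor $2$ satisfy the assumptions of Lemma~\ref{lem_chain} with $L=m-1$.
  This gives the bound $\Omega(m^d)$.

  For~(a), take $h$ players with weights within a factor $h$.
  Number them $1,\dots,h$ in order of play, so that their weights are non-decreasing.
  Let $a$ minimize $\ln w_a-2a(\ln h)/h$.
  Comparing $a$ with $h$ shows that $a\ge h/2$.
  Comparing $a$ with $a-i$ shows that, for $0\le i\le L:=\lfloor h/4\rfloor$,
  \[
    \frac{w_a}{w_{a-i}}\ \le\ \big(\sqrt h\big)^{4i/h}\ \le\ 1+\frac{4i}{\sqrt h}\ \le\ \max(2,\varepsilon i).
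  \]
  Here the second step is Bernoulli's inequality, and the third holds once $\sqrt h\ge8/\varepsilon$.
  Thus Lemma~\ref{lem_chain} applies when player $a-i$ is given the label $i$.
\end{proof}

\section{Results for games with $k$ rounds}
\label{sec_rounds}

In this section we use the numbers
\[
  \alpha_t=\frac{(1-\theta)\,\theta^{t-1}}{1-\theta^k},\qquad t=1,\dots,k.
\]
They sum to $1$, and $d(1-\theta)=\theta$ gives $e_k=d(1-\alpha_k)$.
For $k\ge2$ we have $1/p\le\alpha_1\le2/3$.

\subsection{Given weights}

\begin{theorem}
  \label{thm_rounds}
  For every weight vector $w$ and every $k\ge1$, we have $\PoA_k(w)=\Theta(h^{e_k})$, with constants that depend only on $d$.
  The lower bound holds for pure equilibria of general congestion games.
\end{theorem}

\begin{corollary}
  \label{cor_rounds}
  For unweighted affine games, the price of anarchy of the worst schedule with $k$ rounds is $\Theta(n^{1-1/(2^k-1)})$.
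  For any weights and any fixed degree, $\PoA_k(w)=\Theta(h^d)$ holds if and only if $k\ge\log_{1/\theta}\log_2(2h)-O(1)$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor_rounds}]
  For the first claim, set $h=n$ and $\theta=1/2$.
  For the second, note that $\theta^k\le d-e_k\le p\,\theta^k$.
  So $h^{d-e_k}$ is bounded if and only if $\theta^k\log_2(2h)$ is bounded.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm_rounds}]
  Since $e_1=0$, we assume $k\ge2$.
  The quantity $\PoA_k(w)$ is non-decreasing in $k$, and $h^{e_k}\ge2^{-p}h^d$ as soon as $\theta^k\log_2h\le1$.
  Hence we may also assume $k=O(\log\log h)$.

  \medskip\noindent\textbf{Schedule.}
  By the pigeonhole principle, some $M=\lceil h/(4p)\rceil$ players have weights within a factor $\rho=h^{1/(4p)}$.
  For large $h$ we have $\rho\le M^{1/(2p)}$.
  Sort these players by weight and form disjoint pairs of consecutive players.
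  At most $\log_2\rho$ pairs have a weight ratio above $2$, and we discard them.
  For $t=1,\dots,k$, put the lightest $\lceil4^{-t}M/2\rceil$ remaining pairs into $N_t$.
  There are enough pairs when $h$ is large, and $n_t:=|N_t|\ge4^{-t}M$.

  \medskip\noindent\textbf{Parameters.}
  Let $\Lambda=2^{d+4}$ and $\varepsilon=1/(8\Gamma\Lambda)$, and define
  \[
    \xi_t=M^{-\alpha_{k+1-t}},\qquad K_t=\varepsilon^tM\xi_t,\qquad c_1=1,\qquad c_{t+1}=\Gamma c_tK_t/n_{t+1}.
  \]
  With $S_t=n_tc_t$, we then have
  \begin{equation}
    \xi_1\cdots\xi_k=1/M,\qquad \xi_{t+1}^d=\xi_t^{p},\qquad S_{t+1}\le\Gamma(4\varepsilon)^t\xi_tS_t.
    \label{eq_parameters}
  \end{equation}
  The bounds on $\alpha_1$ and $k$ imply, for large $h$, that
  \begin{equation}
    K_t\ge\varepsilon^kM^{1/3}\ge\rho\quad(t\le k),\qquad 6K_t\le n_{t+1}\quad(t<k),\qquad 6\rho K_k\le n_1.
    \label{eq_admissible}
  \end{equation}

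  \medskip\noindent\textbf{Resources.}
  For $t<k$ and $i\in N_t$, create $R_i$ by Lemma~\ref{lem_gadget} with $B=N_{t+1}$, $K=K_t$ and $c=c_t$.
  A player $j\in N_{t+1}$ then pays at most $c_{t+1}$ for $r(i,j)$.
  For $j\in N_k$, create $R_j$ by Lemma~\ref{lem_gadget} with $B=N_1$, $K=K_k$ and $c=\Lambda c_k$.
  In both cases, the assumptions of the lemma follow from~\eqref{eq_admissible} and from the fact that lighter players move earlier.
  By~\eqref{eq_parameters}, a player $i\in N_1$ pays for all resources $r(j,i)$, $j\in N_k$, together at most
  \begin{equation}
    \Lambda\Gamma K_k\frac{S_k}{S_1}\ \le\ \Lambda\prod_{t=1}^k\Gamma(4\varepsilon)^t\ \le\ \frac12.
    \label{eq_cycle}
  \end{equation}

  The last round cannot be punished, so we let the two players of each pair keep each other in line.
  Let $\Sigma=N_{k-1}\cup\{0\}$, where $0$ is a new symbol.
  For each pair $\{j,j'\}$ in $N_k$, with $w_j\le w_{j'}\le2w_j$, create one resource for every subset of $\Sigma$, all with the same cost function.
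  For $s\in\Sigma$, let $Z_j(s)$ consist of the subsets that contain $s$, and let $Z_{j'}(s)$ consist of the others.
  Scale the cost function so that $j$ pays $4c_k$ for $Z_j(s)$ when alone.
  Then $j'$ pays between $4c_k$ and $2^{d+3}c_k$ for $Z_{j'}(s)$ when alone.
  If both players use the same $s$, their sets are disjoint.
  Otherwise they share half of their resources, and sharing raises the cost of a resource by a factor of at least $3/2$.
  So a mismatch costs each of them at least $c_k$ extra.

  \medskip\noindent\textbf{Actions.}
  Every player $j$ has the action $R_j$, and the following further actions.
  \begin{itemize}
    \item If $j\in N_1$, she has a \emph{long} action. It consists of $R_j$, all $r(i,j)$ with $i\in N_k$, and a private resource for which she pays $1/2$.
    \item If $j\in N_t$ with $1<t<k$, she has the action $R_j\cup\{r(i,j)\}$ for each $i\in N_{t-1}$.
    \item If $j\in N_k$, she has the action $Z_j(0)$, and the action $Z_j(i)\cup\{r(i,j)\}$ for each $i\in N_{k-1}$.
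  \end{itemize}

  \medskip\noindent\textbf{Equilibrium.}
  The players of $N_1$ are prescribed their long actions.
  Call a history \emph{regular} if at most one of them has deviated.
  After a regular history in which $i$ is the only deviator of round $t-1$, each $j\in N_t$ plays her action for $i$.
  After any other regular history, she plays $R_j$ if $t<k$, and $Z_j(0)$ if $t=k$.
  After an irregular history, she plays $R_j$ if $t<k$, and the cheaper of $R_j$ and $Z_j(0)$ if $t=k$.

  Consider a player $j\in N_t$ with $t<k$ after a regular history, which is empty if $t=1$.
  If she complies, she is alone on $R_j$ and pays at most $c_t/K_t^d+c_t$, where for $t=1$ we use~\eqref{eq_cycle}.
  If she deviates, the history stays regular and she is the only deviator of her round.
  By Lemma~\ref{lem_gadget}(b), she then pays at least $c_t/K_t^d+c_t$.

  Next, consider $j\in N_k$ after a regular history.
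  Her prescribed action costs at most $(2^{d+3}+1)c_k\le\Lambda c_k$, whereas $R_j$ costs at least $\Lambda c_k$ by Lemma~\ref{lem_gadget}(b).
  Switching to another $s\in\Sigma$ saves her at most $c_k$ and creates a mismatch that costs at least $c_k$.

  Finally, consider an irregular history.
  If $j\in N_t$ with $t<k$, then $R_j$ is contained in all her actions and nobody else will use it, so $R_j$ is optimal.
  If $j\in N_k$, then the cost of $R_j$ does not depend on the other players of $N_k$.
  Her partner does not use $Z_j(0)$, so this action is cheapest among her remaining ones.
  Hence the strategies are subgame perfect.

  \medskip\noindent\textbf{Costs.}
  The equilibrium costs at least $S_1/2$.
  If every player $j$ plays $R_j$, the social cost is at most $\Lambda\sum_ta_t$, where $a_t=S_t/K_t^d$.
  By~\eqref{eq_parameters}, we have $a_{t+1}/a_t\le\Gamma\varepsilon^{-d}(4\varepsilon)^t$.
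  These bounds depend only on $d$ and $t$ and tend to zero, so $\sum_ta_t=O(a_1)$ uniformly in $k$.
  The ratio is therefore $\Omega(K_1^d)=\Omega(M^{d(1-\alpha_k)})=\Omega(h^{e_k})$.
\end{proof}

\subsection{Worst-case weights}

If we also take the supremum over the weights, we can determine the leading constant.
Here $k\ge2$ is fixed, $n\to\infty$, and hidden constants may depend on $k$.
For $t<k$, let $\nu_t=\alpha_t/(1-\alpha_k)$.

\begin{theorem}
  \label{thm_sharp}
  For fixed $d\ge1$ and $k\ge2$, the supremum of $\PoA_k(w)$ over all weight vectors of $n$ players equals
  \[
    (1+o(1))\,\prod_{t=1}^{k}\alpha_t^{\alpha_t}\,\prod_{t=1}^{k-1}\nu_t^{\,d\alpha_t}\cdot n^{e_k}.
  \]
  The lower bound holds for pure equilibria of acyclic network routing games.
\end{theorem}

For $d=1$ and $k=2$ we have $\alpha_1=2/3$, $\alpha_2=1/3$ and $\nu_1=1$, which gives the following.

\begin{corollary}
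  \label{cor_sharp}
  The price of anarchy of weighted affine congestion games with $n$ players and two rounds is $(1+o(1))\,(2n)^{2/3}/3$.
\end{corollary}

Both halves of the proof use the positive solution $W_1,\dots,W_k$ of the system
\begin{equation}
  W_t=\alpha_t^{1-\theta}\,(\nu_tn\,W_{t+1})^\theta\quad(t<k),\qquad W_k=\alpha_k^{1-\theta}\,W_1^\theta.
  \label{eq_system}
\end{equation}
Substituting the equations into each other shows that the solution is unique, and that $W_1$ is the expression in Theorem~\ref{thm_sharp} without the factor $1+o(1)$.
Since $0<e_k<d$, we have $W_k\to\infty$ and $W_k=o(n^d)$.
Downward induction on $t$ then gives $W_t=o(n^d)$ and $W_{t+1}=o(W_t)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm_sharp}]
  For $t<k$, round $t$ has $n_t=\lfloor\nu_t(n-1)\rfloor$ players of weight $\omega_t=W_t/n_t$.
  Round $k$ has a single player $z$ of weight $W_k$.
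  For $1\le t<k$, let
  \[
    \delta_t=\Big(\frac{\omega_t}{\omega_t+W_{t+1}}\Big)^d,\qquad \mu_t=\frac{\mu_{t-1}}{1-\delta_t},\qquad\text{where }\mu_0=1.
  \]
  By~\eqref{eq_system}, we have $\delta_t\le(1+o(1))\,\alpha_t/W_t$, and hence $\mu_{k-1}=1+o(1/W_k)$.
  On the other hand, $W_k/W_1=\Theta(W_k^{-1/d})$, while $\omega_1/W_1=1/n_1=o(W_k^{-1/d})$.
  So for large $n$,
  \begin{equation}
    \Big(\frac{W_1-\omega_1+W_k}{W_1}\Big)^d\ \ge\ \mu_{k-1}.
    \label{eq_blocked}
  \end{equation}

  Each $i\in N_t$ with $t<k$ has a resource $r_i$ with cost function $\mu_t\,x^d/(\omega_t+W_{t+1})^d$.
  There is also a resource $r_0$ with cost function $x^d/W_1^d$, and a resource $r_z$ that costs $z$ exactly $\mu_{k-1}$ per unit of weight.
  Write $N_0=\{0\}$.
  A player $j\in N_t$ with $1\le t<k$ has the actions $\{r_j\}$ and $\{r_j,r_i\}$ for $i\in N_{t-1}$.
  Player $z$ has the actions $\{r_z\}$, $\{r_0\}$, and $\{r_i\}$ for $i\in N_{k-1}$.

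  Every $j\in N_1$ is prescribed $\{r_j,r_0\}$, and we define regular histories as before.
  After a regular history in which $i$ is the only deviator of the preceding round, the players of the current round use their action for $i$.
  Otherwise player $j$ plays $\{r_j\}$, except that after an irregular history $z$ takes the cheaper of $r_z$ and $r_0$.

  After a regular history, a player of round $t<k$ pays at most $\mu_t\delta_t+\mu_{t-1}=\mu_t$ per unit if she complies, and at least $\mu_t$ if she deviates.
  Player $z$ pays $\mu_{k-1}$ per unit for $r_z$ and for each $r_i$, and by~\eqref{eq_blocked} at least as much for $r_0$.
  After an irregular history nobody is punished, so the prescribed actions are again optimal.
  This equilibrium costs at least $W_1$.
  If $z$ plays $\{r_0\}$ and every other player $j$ plays $\{r_j\}$, then by~\eqref{eq_system} the social cost is
  \[
    \sum_{t<k}W_t\mu_t\delta_t+\frac{W_k^p}{W_1^d}\ \le\ (1+o(1))\sum_{t=1}^k\alpha_t\ =\ 1+o(1).
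  \]

  To obtain a network, make each resource an arc, and join the consecutive resources of each action to each other and to the player's source and sink by free arcs.
  The only additional paths belong to $z$.
  They contain $r_0$, and so they are no better than $\{r_0\}$.
\end{proof}

\section{Proofs of the upper bounds}
\label{sec_upper}

Fix a game, a schedule, a subgame-perfect equilibrium and a social optimum $(O_1,\dots,O_n)$.
Scale the costs so that the optimum costs $1$.
Let $o_i$ be the load vector that equals $w_i$ on $O_i$ and zero elsewhere, and let $o_S=\sum_{i\in S}o_i$ and $o=o_N$.
For non-negative load vectors $x$ and $y$, write
\[
  \ip{x}{y}=\sum_{r\in R}x_rf_r(y_r)\qquad\text{and}\qquad F(x)=\ip{x}{x}.
\]
Thus $F(x)$ is the social cost of the load $x$, and $F(o)=1$.
Since $F$ is superadditive, $\sum_SF(o_S)\le1$ for every family of disjoint sets $S$.

We often use that $f_r(\lambda u)\le\lambda^df_r(u)$ for $\lambda\ge1$.
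For $y_r>x_r>0$, this gives $x_rf_r(y_r)\le(x_rf_r(x_r))^{1-\theta}(y_rf_r(y_r))^\theta$.
For $y_r\le x_r$, we have $x_rf_r(y_r)\le x_rf_r(x_r)$.
So H\"older's inequality yields, for fixed $x$ and random $y$,
\begin{equation}
  \E\,\ip{x}{y}\ \le\ F(x)+F(x)^{1-\theta}\,\big(\E\,F(y)\big)^\theta.
  \label{eq_holder}
\end{equation}
This already suffices when the heaviest players move first.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm_seq}(b)]
  Player $i$ and all later players together weigh at most $mw_i(1+\frac12+\frac14+\dots)=2mw_i$.
  Let $x$ be the random equilibrium load.
  Switching to $O_i$ does not affect the earlier players, so
  \[
    \E\,C_i\ \le\ \E\,\ip{o_i}{x+2m\,o_i}\ \le\ 2^d\,\E\,\ip{o_i}{x}+(4m)^dF(o_i).
  \]
  Summing over $i$ and using~\eqref{eq_holder} gives $\E\,C\le2^d(1+(\E\,C)^\theta)+(4m)^d$.
  Hence $\E\,C=O(m^d)$.
\end{proof}

\paragraph{Forced deviations.}
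In general we have to follow the play after several deviations.
For $D\subseteq N$, let $\E_D$ denote the expectation when every $j\in D$ plays $O_j$ and all other players follow their equilibrium strategies.
In this experiment, let $z_j$ be the load vector of player $j$ if $j\notin D$, and let $z_j=0$ if $j\in D$.
With $z_S=\sum_{j\in S}z_j$, the total load is at most $o+z_N$.

We need two observations.
First, subgame perfection gives
\begin{equation}
  \E_D\,C_i\ \le\ \E_{D\cup\{i\}}\,\ip{o_i}{o+z_N}\qquad\text{for all }i\in N_t\text{ and }D\subseteq N_{<t}.
  \label{eq_deviation}
\end{equation}
Second, if $\varphi$ is a non-decreasing function of the vectors $z_j$ with $j\in N_{\le t}$, then
\begin{equation}
  \E_D\,\varphi\ \le\ \E_{D\cap N_{<t}}\,\varphi\qquad\text{for all }D\subseteq N.
  \label{eq_past}
\end{equation}
Indeed, the two experiments can be coupled so that they agree before round $t$, and so that the players of $N_t\setminus D$ make the same choices.
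The remaining players of $N_t$ have $z_j=0$ in the first experiment.

\paragraph{Weight classes.}
Let $H=h+1$.
For $s\in\mathbb{Z}$, the \emph{class} $P_s$ consists of the players with $H^s\le w_i<H^{s+1}$.
By the definition of $h$, every class has at most $h$ players.
Summing a geometric series shows that
\begin{equation}
  \text{the players in the classes up to $s$ have total weight at most }H^{s+2}.
  \label{eq_light}
\end{equation}
A \emph{cell} is a non-empty set of the form $J=P_s\cap N_t$.
We define
\[
  \gamma(J)=\max_{D\subseteq N_{<t}}\E_D\sum_{j\in J}C_j,
\]
and we extend $\gamma$ additively to unions of cells.
Let $B_t=\gamma(N_{\ge t})$, so that $B_{k+1}=0$.
The equilibrium costs at most $B_1$.

A deviation can make the earlier players pay much more than they expected.
The next lemma shows that their load stays under control nevertheless.

\begin{lemma}
  \label{lem_load}
  If $S$ is a union of cells, then $\E_D\,F(z_S)\le p\,\gamma(S)$ for every $D\subseteq N$.
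\end{lemma}

\begin{proof}
  The derivative of $u\,f_r(u)$ is at most $p\,f_r(u)$.
  Adding the load round by round therefore gives
  \[
    F(z_S)\ \le\ p\sum_{t=1}^k\ip{z_{S\cap N_t}}{z_{S\cap N_{\le t}}}.
  \]
  By~\eqref{eq_past}, the expectation of the $t$-th term does not decrease if we replace $D$ by $D\cap N_{<t}$.
  After this replacement, the term is at most $\sum_{j\in S\cap N_t}C_j$, whose expectation is at most $\gamma(S\cap N_t)$.
\end{proof}

\paragraph{The recursion.}
The central step bounds the cost of the rounds from $t$ on in terms of the later rounds.

\begin{lemma}
  \label{lem_recursion}
  Let $k'=\min(k,h)$. For $t=1,\dots,k$, we have
  \[
    B_t\ \le\ O\big(1+(k'B_1)^\theta+(hB_{t+1})^\theta\big)+\frac{B_1}{2H^d}.
  \]
\end{lemma}

\begin{proof}
  Let $g=7d+2$.
  Define $Q_s=P_{s-1}\cup\dots\cup P_{s+g}$, and let $V_s$ be the union of the classes above $s+g$.
  Consider a cell $J=P_s\cap N_\tau$ with $\tau\ge t$, and a set $D\subseteq N_{<\tau}$ that attains $\gamma(J)$.

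  Let $i\in J$.
  By~\eqref{eq_light}, the classes up to $s-2$ weigh at most $w_i$ in total, so on $O_i$ their load is at most $o$.
  On $O_i$, the vector $o+z_N$ is thus at most five times the maximum of $o$, $z_{Q_s\cap N_{\le\tau}}$, $z_{Q_s\cap N_{>\tau}}$ and $z_{V_s}$.
  By~\eqref{eq_deviation},
  \[
    \gamma(J)\le5^d\sum_{i\in J}\E_{D\cup\{i\}}\Big[\ip{o_i}{o}+\ip{o_i}{z_{Q_s\cap N_{\le\tau}}}+\ip{o_i}{z_{Q_s\cap N_{>\tau}}}+\ip{o_i}{z_{V_s}}\Big].
  \]
  We sum each of the four terms over all cells in $N_{\ge t}$.
  The first terms sum to at most $F(o)=1$.

  \medskip\noindent\textbf{Similar weights, not later.}
  In the second term, \eqref{eq_past} lets us replace $D\cup\{i\}$ by $D$, so all players of $J$ face the same load.
  By~\eqref{eq_holder} and Lemma~\ref{lem_load}, the cell contributes at most
  \[
    \E_D\,\ip{o_J}{z_{Q_s}}\ \le\ F(o_J)+F(o_J)^{1-\theta}\big(p\,\gamma(Q_s)\big)^\theta.
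  \]
  Every class contains at most $k'$ cells and lies in $g+2$ of the sets $Q_s$.
  By H\"older's inequality, the total is at most $1+(p(g+2)k'B_1)^\theta$.

  \medskip\noindent\textbf{Similar weights, later.}
  In the third term, the load depends on the deviator.
  By~\eqref{eq_holder} and Lemma~\ref{lem_load}, player $i$ contributes at most
  \[
    F(o_i)+F(o_i)^{1-\theta}\big(p\,\gamma(Q_s\cap N_{>t})\big)^\theta.
  \]
  Every class contains at most $h$ players, so the total is at most $1+(p(g+2)hB_{t+1})^\theta$.

  \medskip\noindent\textbf{Much larger weights.}
  Consider a resource on which $z_{V_s}$ is positive, and let $s'>s+g$ be the highest class that contributes to it.
  On this resource we have $z_{P_{s'}}\ge H^{s'}$, and~\eqref{eq_light} gives $z_{V_s}\le2Hz_{P_{s'}}$.
  The resources on which $z_{V_s}$ vanishes contribute at most $F(o_i)$.
  Hence
  \[
    \ip{o_i}{z_{V_s}}\ \le\ F(o_i)+(2H)^d\sum_{s'>s+g}\frac{w_i}{H^{s'}}\,F(z_{P_{s'}}).
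  \]
  For fixed $s'$, the players $i$ for which $s'$ occurs in this sum have total weight at most $H^{s'-g+1}$, again by~\eqref{eq_light}.
  By Lemma~\ref{lem_load}, the fourth terms sum to at most $1+p\,(2H)^dH^{1-g}B_1$.
  Finally, $H\ge2$ and $p\,10^d\le32^d$ give $5^dp\,(2H)^dH^{1-g}\le1/(2H^d)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm_seq} and~\ref{thm_rounds}]
  For $t=1$, Lemma~\ref{lem_recursion} gives $B_1=O(1+(hB_1)^\theta)$.
  Since $B_1$ is finite and $\theta/(1-\theta)=d$, it follows that $B_1=O(h^d)$.
  This holds for every schedule, and completes the proof of Theorem~\ref{thm_seq}.

  The last term in Lemma~\ref{lem_recursion} is therefore $O(1)$.
  With $Y=\max(1,k'B_1)$, we obtain
  \begin{equation}
    B_t=O\big(Y^\theta+(hB_{t+1})^\theta\big).
    \label{eq_recursion}
  \end{equation}
  Moreover $Y=O(h^p)$, and so $Y=Y^{1/p}\,Y^\theta=O(hY^\theta)$.
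  Let $\bar B_t=\max(B_t,Y^\theta)$.
  For some $c\ge1$ depending only on $d$, we then have $\bar B_k\le c\,Y^\theta$, and $\bar B_t\le c\,(h\bar B_{t+1})^\theta$ for $t<k$.
  Since $1+\theta+\theta^2+\dots=p$ and $\theta+\dots+\theta^{k-1}=(1-\theta^k)e_k$, iterating gives
  \[
    B_1\ \le\ c^{\,p}\,h^{(1-\theta^k)e_k}\,Y^{\theta^k}.
  \]
  We may assume $B_1\ge1$, so that $Y\le kB_1$.
  Now $k^{\theta^k}=O(1)$ and $1-\theta^k\ge1/p$, and hence $B_1=O(h^{e_k})$.
\end{proof}

\paragraph{The leading constant.}
For fixed $k$, these estimates show that only the next round matters to a deviator, where round $1$ counts as the successor of round $k$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm_sharp}]
  All error terms below are uniform in the game, the weights and the schedule.
  Since $h\le n$, the previous proof gives $Y=O(W_1)$.
  Comparing~\eqref{eq_recursion} with~\eqref{eq_system} then gives $B_t=O(W_t)$ for all $t$.
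  Define
  \[
    G_t=\max_{D\subseteq N_{<t}}\E_D\sum_{j\in N_t}C_j\ \le\ B_t,\qquad a_t=F(o_{N_t}),\qquad n_t=|N_t|.
  \]
  By~\eqref{eq_past}, we have $\E_DF(z_{N_t})\le G_t$ for every $D$.

  Fix $\delta>0$.
  For $u,v\ge0$, either $v\le\delta u$ or $u\le v/\delta$, and so
  \[
    f_r(u+v)\le(1+\delta)^df_r(u)+(1+1/\delta)^df_r(v).
  \]
  For $t<k$, we apply this in~\eqref{eq_deviation} with $u=z_{N_{t+1}}$ and $v=o+z_{N_{\le t}}+z_{N_{>t+1}}$.
  We estimate $z_{N_{\le t}}$ like the second term in the proof of Lemma~\ref{lem_recursion}, and $z_{N_{t+1}}$ and $z_{N_{>t+1}}$ like the third.
  This yields
  \[
    G_t\ \le\ (1+\delta)^d\,a_t^{1-\theta}(n_tG_{t+1})^\theta+O_\delta\big(1+B_1^\theta+(nB_{t+2})^\theta\big).
  \]
  The error term is $O_\delta(W_{t+1})=o(W_t)$.
  For $t=k$, we take $u=z_{N_1}$ and $v=o+z_{N_{\ge2}}$.
  By~\eqref{eq_past}, all players of $N_k$ may be assumed to face the same load, so
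  \[
    G_k\ \le\ (1+\delta)^d\,a_k^{1-\theta}G_1^\theta+O_\delta(1+B_2^\theta).
  \]
  Here the error term is $o(W_1^\theta)=o(W_k)$.

  The ratios $y_t=G_t/W_t$ are bounded, and $\delta$ is arbitrary.
  Dividing by~\eqref{eq_system} thus gives
  \[
    y_t\le\Big(\frac{a_t}{\alpha_t}\Big)^{1-\theta}\Big(\frac{n_t}{\nu_tn}\Big)^\theta y_{t+1}^\theta+o(1)\quad(t<k),\qquad
    y_k\le\Big(\frac{a_k}{\alpha_k}\Big)^{1-\theta}y_1^\theta+o(1).
  \]
  Substituting these inequalities into each other, we get
  \[
    y_1\ \le\ \bigg[\prod_{t=1}^k\Big(\frac{a_t}{\alpha_t}\Big)^{\alpha_t}\prod_{t=1}^{k-1}\Big(\frac{n_t}{\nu_tn}\Big)^{e_k\nu_t}\bigg]^{1-\theta^k}y_1^{\theta^k}+o(1).
  \]
  Since $\sum_ta_t\le1$ and $\sum_tn_t\le n$, both products are at most $1$ by the weighted inequality of arithmetic and geometric means.
  Hence $y_1\le1+o(1)$, and the equilibrium costs at most $G_1+B_2\le(1+o(1))\,W_1$.
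\end{proof}

\section{Concluding remarks}
\label{sec_conclusion}

For two players, sequential play lowers the price of anarchy~\cite{BUW22}.
Our results show when this advantage turns into an unbounded loss.
On a family of weight vectors, the sequential price of anarchy is bounded precisely when the number of players with weights within a factor $2$ is bounded.
When it is unbounded, two rounds already cause a loss that is polynomial in $h$, and about $\log\log h$ rounds cause the full loss.
A designer who knows only the weights and must choose an order can do no better, up to a constant factor, than to let the heaviest players move first.

Several questions remain open.
Our lower bounds use asymmetric games, and they rely on ties or on the selection among several equilibria, so they say nothing about the best equilibrium.
The games for Theorem~\ref{thm_rounds} are not network routing games, and we do not know whether its lower bound holds in networks for every weight vector.
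We have not optimized the dependence on $d$ in Theorems~\ref{thm_seq} and~\ref{thm_rounds}.
Finally, it would be interesting to find the analogue of $h(w)$ for the uniform costs of~\cite{BUW22}.

\end{document}
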